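\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Phase Transitions without Zeros:\\ the Interpolation Method without Self-Reducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Gamarnik and Regts which derive correlation decay from the absence of zeros assume self-reducibility: their hypothesis must survive the pinning of arbitrary nodes. The interpolation algorithm itself uses only the unpinned partition function. We ask what the zeros and the Taylor coefficients of this one polynomial say about the hard-core model on a lattice, and show that both can miss a phase transition.

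In dimensions two and three we construct a periodic graph in which every finite union of unit cells has a real-rooted independence polynomial, while the Gibbs measure is not unique at any fugacity $\lambda\ge 1$. We also construct bounded degree $n$-node graphs with real-rooted independence polynomials and constant correlation between two nodes at distance $\Omega(n/\log n)$. Finally, we give two periodic graphs in dimension two whose pressures have the same Taylor series at zero but differ for all $\lambda\ge 1$. On their tori the interpolation method returns the same output, which is accurate for one graph and wrong by an exponential factor for the other. All our graphs are unweighted and have large constant degree. They come from an exact simulation of a broad class of spin models by the hard-core model, up to a real-rooted factor.
\end{abstract}

\section{Introduction}

The interpolation method of Barvinok~\cite{Bar} approximates a partition function from the first few Taylor coefficients of its logarithm. It succeeds when the complex zeros stay away from a path leading from a trivial model to the model of interest. On bounded degree graphs it then runs in polynomial time, as shown by Patel and Regts~\cite{PR}. Since the work of Yang and Lee~\cite{YL} the same condition has served as a criterion for the absence of a phase transition. Its strongest form is real-rootedness, which holds for matchings~\cite{HL} and for independent sets of claw-free graphs~\cite{CS}.

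A second criterion is the decay of correlations. On lattices the two are equivalent when both are required uniformly over volumes and boundary conditions~\cite{DS}. Gamarnik~\cite{Gam} proved that on general graphs the accuracy of the Taylor approximation implies Strong Spatial Mixing (SSM) at distances $\omega(\log n)$. He concluded that long-range dependence on lattices is a barrier for the method. Regts~\cite{Reg} obtained SSM with an exponential rate for the hard-core model on every zero-free family of bounded degree graphs closed under induced subgraphs. Recent results in the opposite direction include \cite{PRR} and \cite{ShS}.

Both \cite{Gam} and \cite{Reg} rely on self-reducibility. In \cite{Gam}, for instance, a marginal probability is compared with a pseudo-marginal, which is a ratio of the Taylor approximations of two pinned partition functions. The approximation is therefore assumed accurate under every pinning. The algorithm, however, never pins a node. This suggests a question. \emph{What does the interpolation method know about a lattice model when it is given only the unpinned partition function?} If that function is zero-free, must correlations decay? If the Taylor series of the pressure continues analytically to the fugacity of interest, must it give the right value there?

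We show that both answers are negative, already for the unweighted hard-core model. Theorem~\ref{thm:periodic} gives a periodic graph on which the model has several Gibbs measures, although every finite union of unit cells has a real-rooted independence polynomial. The interpolation method thus works at every fugacity, straight through the phase transition. The family is closed under the deletion of whole cells, so what the theorem of Regts needs is the deletion of individual nodes. Theorem~\ref{thm:twopoint} shows that real-rootedness does not even prevent long-range correlation between two nodes in the absence of any boundary condition. Theorem~\ref{thm:series} gives two periodic graphs with the same low-fugacity (Mayer) series, of which one has an analytic pressure and the other does not. So the series, known to all orders, determines neither the pressure nor whether it has a singularity. The degrees of our graphs are large constants, and we make no claim about particular lattices such as $\Z^2$.

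Related phenomena are known in other settings. The free energy of the zero-field Ising model on finite trees is analytic at all temperatures~\cite{Egg}. Zero-freeness beyond the uniqueness threshold was recently proved for models on sparse random graphs~\cite{BHL},\cite{CWZ}. Regular graphs of large girth share their first Taylor coefficients, while their free energy can depend on whether they are bipartite, see~\cite{SlS}. These examples rest on non-amenability. On lattices, the frozen phases of dimer models~\cite{Kas} have a trivial free energy, but this rests on rigid constraints, whereas a particle of the hard-core model can always be removed.

The closest precedent for our first result is the observation that the space-time histories of a probabilistic cellular automaton are Gibbs measures with a trivial free energy~\cite{GKLM},\cite{LMS}. We use this idea. It requires interactions which cancel exactly along the entire interpolation path. The hard-core model has only one parameter, and its cluster expansion has no cancellations at all, since all terms of a given order have the same sign~\cite{ScS}. To our knowledge, no hard-core examples of the kinds above were known.

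Our main technical result, Theorem~\ref{thm:sim}, gets around this obstacle. It shows that the hard-core model reproduces a given spin model exactly, for all fugacities at once and together with its correlations, provided that the partition function may be multiplied by that of an auxiliary repulsive gas. The proof writes an empty gadget as a signed combination of occupied ones, a change of basis in the spirit of holographic algorithms~\cite{Val}. We place the gas on a line graph, where it is real-rooted by a theorem of Wagner~\cite{Wag}. Simulating the fault-tolerant automata of Toom~\cite{Too} and G\'acs~\cite{Gac} then gives a phase transition without zeros. For Theorem~\ref{thm:series} we simulate an eight-vertex model whose high-temperature series is the logarithm of an algebraic function. As the fugacity grows, its coupling touches a branch point and turns back, and the series continues onto the wrong branch.

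Section~\ref{sec:model} describes the models and recalls the interpolation method. Section~\ref{sec:main} states the results and derives Theorems~\ref{thm:periodic} and~\ref{thm:twopoint} from Theorem~\ref{thm:sim}. Section~\ref{sec:prelim} contains two lemmas, and the last two sections prove Theorems~\ref{thm:sim} and~\ref{thm:series}.

We write $[K]=\{1,\ldots,K\}$, and $e_1,\ldots,e_d$ for the unit vectors of $\Z^d$. A line graph always means the line graph of a simple graph. Induced subgraphs of line graphs are line graphs.

\section{The hard-core model, networks and the interpolation method}\label{sec:model}

Let $i_k(G)$ be the number of independent sets of size $k$ in a finite graph $G$, and let
\[
Z(G,\lambda)=\sum_k i_k(G)\lambda^k .
\]
The hard-core measure at fugacity $\lambda>0$ gives an independent set $I$ the probability $\lambda^{|I|}/Z(G,\lambda)$.

A \emph{periodic graph} $\Gamma$ of dimension $d$ has node set $\Z^d\times[q]$ and is invariant under translations. The sets $\{u\}\times[q]$ are its \emph{cells}, and every edge joins cells at $\ell_\infty$ distance at most one. We denote by $\Gamma_\Lambda$ the subgraph induced by the cells in $\Lambda\subset\Z^d$, and by $\Gamma(N)$ the torus $\Gamma/N\Z^d$, $N\ge3$. The \emph{pressure} is $p_\Gamma(\lambda)=\lim_N N^{-d}\log Z(\Gamma(N),\lambda)$. Every weak limit of hard-core measures with boundary conditions on regions exhausting $\Gamma$ is a Gibbs measure on $\Gamma$.

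The models to be simulated are written in Holant form. Fix integers $K\ge2$ and $D\ge1$. A \emph{network} consists of a finite simple graph $L$, whose nodes and edges are called \emph{sites} and \emph{wires}, and of a \emph{signature} $F_u(x;\lambda)$, $x\in[K]^D$, at every site $u$. Each site has $D$ \emph{ports}. Each wire is attached to one port at either end, and no port receives two wires. Ports without a wire are \emph{open}. Color the wires and the open ports independently and uniformly from $[K]$, and let $x_u$ be the vector of colors at the ports of $u$. The partition function of the network is
\[
H(\lambda)=\E\prod_u F_u(x_u;\lambda).
\]
The \emph{law of the network at $\lambda$} weights colorings proportionally to this product.

A signature is \emph{admissible} if, for some $k\ge1$, each of its entries is a polynomial $1+f_1\lambda+\cdots+f_k\lambda^k$ with positive rational $f_1,\ldots,f_k$.

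\subsection{Examples}

\subsubsection*{Noisy circuits}
Divide the ports into inputs, outputs and idle ports, with at least one output. Let $g$ be a $[K]$-valued function of the input colors, and let $B$ be a positive integer. The \emph{gate} computing $g$ is the admissible signature
\[
F(x;\lambda)=\prod_{\text{outputs }o}\bigl(1+\lambda+BK\lambda\,\one(x_o=g(x))\bigr).
\]
A \emph{circuit} is a network of gates with a common $B$ in which every wire either leads from an output to an input or joins two idle ports, and in which there is no directed cycle. The average of the factor above over $x_o$ does not depend on the inputs. Averaging over the outputs in reverse topological order therefore gives
\begin{equation}\label{eq:circuit}
H(\lambda)=\bigl(1+(B+1)\lambda\bigr)^{\text{number of outputs}} .
\end{equation}
The law of a circuit is generated as follows. Open inputs are independent and uniform. Each gate $u$ computes $Y_u=g(x_u)$ and sends it to its outputs. Independently, each output is \emph{corrupted}, that is, replaced by a uniform color, with probability
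\[
\delta=\frac{1+\lambda}{1+(B+1)\lambda}.
\]
For $\lambda\ge1$ we have $\delta\le 2/B$. Conditioning on the colors of open inputs amounts to running the circuit on those colors.

\subsubsection*{Networks on the lattice}
The cubes $2m+\{0,1\}^d$, $m\in\Z^d$, partition $\Z^d$, and so do the cubes $2m+\{1,2\}^d$. Let $L_d$ be the graph on $\Z^d$ in which two sites are adjacent when they lie in a common cube. Each site lies in two cubes and two cubes share at most one site, so $L_d$ is a line graph. It contains every nearest-neighbor edge of $\Z^d$. The same holds on tori of even side at least four.

We index the ports by the non-zero vectors $e\in\{-1,0,1\}^d$. A wire from $u$ to $u+e$ uses the port $e$ of $u$ and the port $-e$ of $u+e$.

\subsubsection*{A repulsive gas}
For $0<\theta<1$ let
\[
J_L(y)=\sum_{U\subset V(L)}y^{|U|}\theta^{e(U)},
\]
where $e(U)$ is the number of edges of $L$ inside $U$.

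\subsection{Interpolation method}\label{sec:interp}
We use the following facts from \cite[Section 2.2]{Bar} and \cite{PR}. Suppose that for a family of bounded degree graphs the zeros of $Z(G,\cdot)$ avoid a fixed complex neighborhood of $[0,\lambda]$. Then there is a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=\lambda$ with the following property. Let $T_m(G)$ be the order $m$ Taylor polynomial of $\log Z(G,\varphi(z))$ at zero, evaluated at $z=1$. For $n$-node graphs of the family,
\[
|T_m(G)-\log Z(G,\lambda)|=O(ne^{-cm})
\]
for some $c>0$. The number $T_m(G)$ depends only on $i_1(G),\ldots,i_m(G)$, and taking $m$ of order $\log(n/\epsilon)$ yields a fully polynomial time approximation scheme (FPTAS).

A graph of degree at most $\Delta$ has no zeros of modulus less than $1/(e(\Delta+1))$~\cite{ScS}. Hence the method applies at every $\lambda>0$ to any real-rooted family of bounded degree.

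The choice $\varphi(z)=\lambda z$, which is the one written out in~\cite{Gam}, requires a zero-free disc around the origin. Such a disc is inherited by all induced subgraphs~\cite{ScS}, so in that case self-reducibility is automatic. Our question concerns the general method.

\section{Phase transitions without zeros. Main results}\label{sec:main}

We begin with the technical result. It converts a network into a graph by replacing each site by a fixed gadget and each wire by a fixed set of edges.

\begin{theorem}\label{thm:sim}
Fix $K$, $D$ and a finite set $\mathcal F$ of admissible signatures. There exist positive integers $C,M$, a number $\theta\in(0,1)$, a finite connected graph (gadget) for each $F\in\mathcal F$, and a non-empty set of edges between two gadgets for each choice of a port in both, such that the following holds. Let $G$ be the graph obtained from any network on a graph $L$ with signatures in $\mathcal F$.
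\begin{enumerate}
\item[(a)] For all complex $\lambda$,
\[
Z(G,\lambda)=H(C\lambda)\,J_L(CM\lambda).
\]
If $L$ is a line graph, then $J_L$ is real-rooted.
\item[(b)] For every $\lambda>0$, $F\in\mathcal F$ and $f:[K]^D\to\R$ there is a linear combination $\tilde f$ of the occupation indicators of the gadget of $F$, not depending on the network, such that for any set $S$ of sites and any functions $f_u$,
\[
\E\prod_{u\in S}\tilde f_u=\E\prod_{u\in S}f_u(x_u).
\]
Here the left side refers to the hard-core measure on $G$ at $\lambda$, and the right side to the law of the network at $C\lambda$.
\item[(c)] Each gadget has a node $\nu(x)$ for every $x\in[K]^D$. Two such nodes at the ends of a wire are non-adjacent if they give the wire the same color. Suppose further gadgets are wired to open ports, and each is frozen with only one node $\nu(x)$ occupied. Then (b) holds with the network conditioned on the colors which these nodes give to those ports.
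\end{enumerate}
The constant $C$ can be chosen arbitrarily large.
\end{theorem}

Our first consequence is a phase transition on a lattice with only real zeros.

\begin{theorem}\label{thm:periodic}
For $d=2$ and $d=3$ there is a connected periodic graph $\Gamma$ of dimension $d$ such that
\begin{enumerate}
\item[(a)] $Z(\Gamma_\Lambda,\cdot)$ is real-rooted for every finite $\Lambda\subset\Z^d$;
\item[(b)] for every $\lambda\ge1$ the hard-core model on $\Gamma$ has at least two Gibbs measures.
\end{enumerate}
\end{theorem}

By (a), the interpolation method gives an FPTAS on the graphs $\Gamma_\Lambda$ at every fugacity. By (b), the influence of the boundary of a ball on a cell at its center stays bounded away from zero as the radius grows. So even weak spatial mixing fails, at all distances. In dimension one the Gibbs measure is always unique. We include $d=3$ because it uses only Toom's theorem, while $d=2$ uses the much harder theorem of G\'acs.

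The next result involves no boundary condition.

\begin{theorem}\label{thm:twopoint}
There is an infinite family of connected bounded degree graphs with real-rooted independence polynomials and the following property. For every $\lambda\ge1$ there is $c>0$ such that each $n$-node graph of the family has nodes $v,v'$ at distance at least $cn/\log n$ with
\[
|\mathbb P(v,v'\in I)-\mathbb P(v\in I)\,\mathbb P(v'\in I)|\ge c .
\]
\end{theorem}

The last result concerns the Taylor coefficients.

\begin{theorem}\label{thm:series}
There are connected periodic graphs $\Gamma,\Gamma'$ of dimension two and $c>0$ such that
\begin{enumerate}
\item[(a)] $i_k(\Gamma(N))=i_k(\Gamma'(N))$ for all $k\le N$;
\item[(b)] $Z(\Gamma(N),\lambda)\ge e^{cN^2}Z(\Gamma'(N),\lambda)$ for all $\lambda\ge1$ and all large $N$;
\item[(c)] for every $\lambda>0$ the zeros of $Z(\Gamma'(N),\cdot)$ avoid a neighborhood of $[0,\lambda]$ independent of $N$.
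\end{enumerate}
\end{theorem}

By (c), the interpolation method computes $Z(\Gamma'(N),1)$ to any fixed relative accuracy from $O(\log N)$ coefficients. By (a), it returns the same number on $\Gamma(N)$, and keeps doing so with up to $N$ coefficients. By (b), this number is exponentially wrong.

In infinite volume, (a) and the zero-free disc around the origin give $p_\Gamma=p_{\Gamma'}$ near zero. By (c) and Vitali's theorem, $p_{\Gamma'}$ is analytic on $[0,\infty)$. Hence the Mayer series of $\Gamma$ continues analytically along the whole positive axis, but by (b) the continuation is not the pressure of $\Gamma$. This contrasts with the first-order transition of the low-temperature Ising model, which no analytic continuation can cross~\cite{Isa}.

We derive the first two consequences from Theorem~\ref{thm:sim} here.

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Place the same gate at every site of $L_d$, with inputs $-e_1,\ldots,-e_d$ and outputs $e_1,\ldots,e_d$. Theorem~\ref{thm:sim} turns this into a connected graph $\Gamma$ invariant under $2\Z^d$. Grouping $2^d$ gadgets into a cell makes it periodic. Each $\Gamma_\Lambda$ comes from a circuit on a line graph, so (a) follows from (\ref{eq:circuit}) and Theorem~\ref{thm:sim}(a), for any gate.

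Call $u_1+\cdots+u_d$ the level of $u$. We claim that there are $K$, $g$, a function $f:[K]\to\{\pm1\}$ and two colorings $\xi^+,\xi^-$ of a level with the following property. If the sites of this level send the colors $\xi^\pm$ to their outputs, and $\delta$ is small enough, then
\begin{equation}\label{eq:memory}
\mathbb P\bigl(f(Y_u)=\pm1\bigr)\ge 2/3\qquad\text{for all $u$ of higher level.}
\end{equation}
Call a site faulty if one of its incoming wires is corrupted. Sites are faulty independently, with probability at most $d\delta$.

For $d=3$ let the colors be $\pm1$, let $g$ be the majority, let $f$ be the identity, and let $\xi^\pm\equiv\pm1$. With the level as time and $(-u_1,-u_2)$ as position, this is the north-east-center voting rule. Toom's theorem (\cite{Too}, see \cite[Theorem 2 and Proposition 12]{SST}) concerns this rule started from all $+1$, with each update independently replaced by $-1$ with probability $p$. It states that the probability of the value $+1$ tends to one as $p\to0$, uniformly in position and time. Monotonicity and symmetry give (\ref{eq:memory}).

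For $d=2$ we use the theorem of G\'acs~\cite[Section 2.5]{Gac}. It provides a finite set $\mathbb S$, a nearest-neighbor rule $\mathbb S^3\to\mathbb S$ on $\Z$, a function $\mathbb S\to\{\pm1\}$, two initial configurations and $\epsilon>0$. Consider any random evolution $\eta(x,t)$ in which, given the past, any $j$ prescribed positions all violate the rule at the next step with probability at most $\epsilon^j$. The theorem states that for all $x,t$ the function applied to $\eta(x,t)$ identifies the initial configuration with probability greater than $2/3$.

Let the colors be $\mathbb S^2$, and read $Y_u$ as the pair $(\eta(x,t),\eta(x+1,t))$, where $x=u_1-u_2$ and $t=u_1+u_2$. The sites $u-e_1$ and $u-e_2$ hold $\eta(x-1,t-1),\ldots,\eta(x+2,t-1)$, so the rule defines $g$. Violations occur only at faulty sites, and $j$ positions involve at least $j/2$ sites. Hence (\ref{eq:memory}) holds once $2\delta\le\epsilon^2$. This proves the claim.

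Choose $B$ so that $\delta\le2/B$ is small enough, and fix $\lambda\ge1$, so that $C\lambda\ge1$. Let $\Lambda_T$ be the set of sites of level greater than $-T$ with all coordinates at most $T$. These sets are finite and exhaust $\Z^d$. Every input of $\Lambda_T$ comes from $\Lambda_T$ or from level $-T$. At each site of level $-T$ occupy the node $\nu(x)$, where $x$ is given by $\xi^\pm$ on the outputs and by one fixed color on all other ports. Leave all other nodes outside the gadgets of $\Lambda_T$ empty. Wires within a level are idle, so this is an independent set.

Let $\tilde f$ be the observable corresponding to $f(Y_0)$. By Theorem~\ref{thm:sim}(c) and (\ref{eq:memory}), its expectation is at least $1/3$ under one boundary condition and at most $-1/3$ under the other. Subsequential limits as $T\to\infty$ are two different Gibbs measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twopoint}]
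We store a bit by repeated majority votes, following von Neumann~\cite{vN}. The use of expanders with layers of logarithmic width is as in~\cite{MMP}.

Fix $r$ such that for every $w\ge1$ there is an $r$-regular multigraph $X_w$ on $\Z_w$, loops allowed, whose non-trivial eigenvalues have modulus at most $r/100$. Powers of bounded degree expanders have this property~\cite{HLW}. Take layers $t=0,\ldots,T$ of widths $w_t=\lceil\log_2(t+2)\rceil$, so that $w_0=1$ and $w_t\le w_{t+1}\le2w_t$. Node $i$ of layer $t+1$ receives arcs from the $r$ nodes of layer $t$ which are the neighbors of $i\bmod w_t$ in $X_{w_t}$.

Subdivide every arc once, attach a pendant edge to every original node, and let $L$ be the line graph of the result. It is connected and has bounded degree. Use the colors $\pm1$. The pendant edge of layer $0$ is a gate which copies an open input $Y_0$. The other pendant edges are majority gates, with ties broken arbitrarily. The half-arcs are gates which copy their input. Each arc thus becomes a path of three wires, and all remaining wires are idle. Let $G$ be the graph of this circuit. It is real-rooted by (\ref{eq:circuit}) and Theorem~\ref{thm:sim}(a), and it has $n=\Theta(T\log T)$ nodes.

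Call a node $u$ of a layer wrong if $Y_u\ne Y_0$, and suppose that the set $S$ of wrong nodes of layer $t$ has size at most $w_t/8$. Let $\pi_i$ be the fraction of the neighbors of $i$ in $X_{w_t}$ which lie in $S$. The eigenvalue bound gives
\[
\sum_i(\pi_i-|S|/w_t)^2\le10^{-4}|S|,
\]
so $\pi_i\ge1/2$ for at most $10^{-4}w_t$ values of $i$. These account for at most $w_{t+1}/16$ nodes of layer $t+1$. Any other wrong node of that layer has a corrupted wire on an incoming arc. The probability that more than $w_{t+1}/16$ nodes have one is at most
\[
2^{w_{t+1}}(3r\delta)^{w_{t+1}/16}\le2^{-10w_{t+1}}
\]
when $B$ is large. These bounds sum to less than $0.01$.

Hence some node $u$ of layer $T$ has $\mathbb P(Y_u=Y_0)\ge0.99\cdot7/8$. Since $\E Y_0=0$, we get $\mathrm{Cov}(Y_0,Y_u)\ge0.7$. By Theorem~\ref{thm:sim}(b) the corresponding observables in $G$ have the same covariance. They are fixed linear combinations of occupation indicators in two gadgets at distance at least $T$. So some pair of these indicators has covariance bounded away from zero.
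\end{proof}

\section{Some preliminary results}\label{sec:prelim}

The first lemma is essentially the real-rootedness of the antiferromagnetic Ising model on line graphs, due to Bencs, Csikv\'ari and Regts~\cite{BCR}. We recall their argument.

\begin{lemma}\label{lem:gas}
If $L$ is a line graph and $0<\theta<1$, then all roots of $J_L$ are real and negative.
\end{lemma}

\begin{proof}
Let $L$ be the line graph of $X$. A theorem of Wagner~\cite{Wag} states the following for non-negative numbers $a_j$. If $\sum_j\binom{\deg v}{j}a_jz^j$ has only real non-positive roots for every node $v$ of $X$, then so does
\[
\sum_{U\subset E(X)}y^{|U|}\prod_{v}a_{\deg_U(v)} .
\]
For $a_j=\theta^{\binom j2}$ this sum is $J_L(y)$. By a theorem of Laguerre (see~\cite{PS}), multiplying the $j$-th coefficient of a polynomial by $\theta^{j^2/2}$ preserves real-rootedness. Applied to $(1+\theta^{-1/2}z)^{\deg v}$, this verifies the hypothesis.
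\end{proof}

The second lemma is used only for Theorem~\ref{thm:series}. Put independent uniform spins $\sigma\in\{\pm1\}$ on the nodes of the $N\times N$ square torus. Write $\sigma_1,\ldots,\sigma_4$ for the spins around a face in cyclic order, and let
\begin{equation}\label{eq:W}
W_N(v)=\E\prod_{\text{faces}}\bigl(1+v(\sigma_1\sigma_3+\sigma_2\sigma_4+\sigma_1\sigma_2\sigma_3\sigma_4)\bigr).
\end{equation}
Define
\[
\Psi(s)=\frac{256(1+s)}{(3+s)^4(3-s)}.
\]

\begin{lemma}\label{lem:eight}
Fix an even $N\ge4$, and let $s=\sqrt{(1-9v^2)/(1-v^2)}$. As $v\downarrow0$,
\[
W_N(v)=\Psi(s)^{N^2/2}+O(v^{N/2}).
\]
\end{lemma}

Thus the free energy per face has the series $\frac12\log\Psi=v^4+4v^6+\frac{35}2v^8+\cdots$. This is a special case of Baxter's solution of the eight-vertex model~\cite[Chapter 10]{Bax}. The usual derivations involve analyticity assumptions, so we give a proof which takes from \cite{Bax} only the commutation of transfer matrices. It follows the inversion relation method of Stroganov~\cite{Str}.

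\begin{proof}
\emph{Step 1: transfer matrices.} Let
\[
R(a,b,c,d)=\begin{pmatrix}a&0&0&d\\0&b&c&0\\0&c&b&0\\d&0&0&a\end{pmatrix}=\sum_{i,j=1}^2E_{ij}\otimes R_{ij},
\]
where $E_{ij}$ are the matrix units and $R_{ij}$ are the $2\times2$ blocks. The transfer matrix is
\[
T(R)=T(a,b,c,d)=\sum_{i_1,\ldots,i_N}R_{i_1i_2}\otimes R_{i_2i_3}\otimes\cdots\otimes R_{i_Ni_1}.
\]
Exchanging $a$ and $b$ transposes $T$, as one sees by exchanging the indices $1$ and $2$. Changing the signs of both $a$ and $b$ leaves $T$ unchanged, since each term has an even number of diagonal blocks. Put $T_1=T(v,v,1,v)$. We claim that
\begin{equation}\label{eq:trace}
\operatorname{tr}T_1^N=2W_N(v)+O(v^N).
\end{equation}

Let $\Theta=\sum_\sigma v^{m(\sigma)}$, where $m(\sigma)$ is the number of faces having a diagonal with unequal end spins. The trace is the eight-vertex partition function of the torus. Compare each configuration with a fixed one in which all nodes have weight $c$. The edges where they differ form an even subgraph, weighted by $v$ for each node of degree two. If there are fewer than $N$ such nodes, then some row and some column contain none. As $N$ is even, the subgraph is then the set of domain walls of exactly two spin configurations on the dual torus. Degree zero or four corresponds to equal spins on both diagonals. So the trace is $\Theta/2+O(v^N)$.

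Expanding (\ref{eq:W}) gives a sum over sets of diagonals with all degrees even, weighted by $v$ for each face used. The diagonals form two mutually dual lattices. A set using fewer than $N$ faces has no non-contractible cycle. It therefore consists of the diagonals which cross the unequal diagonals of a spin configuration, and there are exactly four such configurations. So $W_N=\Theta/4+O(v^N)$, which proves (\ref{eq:trace}).

\emph{Step 2: a commuting family.} Transfer matrices with the same values of $cd/ab$ and of $(a^2+b^2-c^2-d^2)/ab$ commute~\cite[Section 10.4]{Bax}. The complex weights with $c=1$ and the same two ratios as $T_1$ are described by a parameter $y\neq0$ through
\begin{equation}\label{eq:curve}
ab=v^2y,\qquad d=vy,\qquad w^2=(1-y)(1-v^2y),\qquad\text{where } w=a-b.
\end{equation}
The matrix $T_1$ corresponds to $y=1$.

At $v=0$ the symmetric matrix $T_1$ exchanges the two alternating basis vectors $\psi_1,\psi_2$ and annihilates the others. For small $v>0$ it therefore has a simple eigenvalue near each of $\pm1$, and its other eigenvalues are $O(v)$. Fix a sign. Let $\psi$ be the corresponding real unit eigenvector, which tends to $\psi_0=(\psi_1\pm\psi_2)/\sqrt2$. By commutation, $\psi$ is an eigenvector of the whole family.

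By the two symmetries of Step 1, $\pm\psi^\tp T\psi$ is a polynomial in $ab$, $w^2$ and $d$. Under (\ref{eq:curve}) it becomes a polynomial $\eta(y)$. Since
\[
\psi_0^\tp T\psi_0=2(ab)^{N/2}\pm(1+d^N),
\]
we have $\eta\to1$ uniformly on the disc $|1-y|\le3$ as $v\to0$.

\emph{Step 3: inversion.} Let $|1-y|=3$, and choose a solution of (\ref{eq:curve}) with $b=O(v^2)$. Then $|a|^2\to3$ and $d=O(v)$. The inverse of $R=R(a,b,1,d)$ has the same form as $R$, with weights
\[
\frac{a}{a^2-d^2},\qquad\frac{-b}{1-b^2},\qquad\frac1{1-b^2},\qquad\frac{-d}{a^2-d^2}.
\]
Inversion multiplies $ab$, $cd$ and $a^2+b^2-c^2-d^2$ by a common factor. Hence $R^{-1}=(1-b^2)^{-1}R(a^*,b^*,1,d^*)$, where the starred weights satisfy (\ref{eq:curve}) with some $y^*,w^*$. From $d^2=aby$ and $y(1-ab)=1-ab-w^2$ we get $(1-ab)(a^2-d^2)=aw(1-b^2)$. Consequently
\begin{equation}\label{eq:star}
a^*=\frac{1-ab}{w},\quad b^*=-b,\quad y^*=-\frac{ya^*}{a},\quad w^*=\frac{1-b^2}{w},\quad 1-a^*b^*=aw^*.
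\end{equation}
In particular $1-y^*\to1/(1-y)$, so $|1-y^*|\le1/2$ for small $v$.

Given a basis $X_0,\ldots,X_3$ of the $2\times2$ matrices, write $R(X_q\otimes I)R^{-1}=\sum_pX_p\otimes S_{pq}$. Then
\[
T(R)\,T(R^{-1})^\tp=\sum_{p_1,\ldots,p_N}S_{p_1p_2}\otimes\cdots\otimes S_{p_Np_1}.
\]
For the basis of matrix units this follows from the symmetry of $R^{-1}$, and the right side does not depend on the basis. Take $X_0=I$, $X_1=E_{11}-E_{22}$, $X_2=E_{12}$, $X_3=E_{21}$. Then $S_{00}=I$ and $S_{p0}=0$ for $p\ne0$, so the terms containing the index $0$ sum to the identity.

If $b=d=0$, then $R$ is the swap times a diagonal matrix. In that case $R(X_q\otimes I)R^{-1}=D_q\otimes X_q$ with $D_q$ diagonal and $D_1=I$, so among the $S_{pq}$ with $p,q\ne0$ only $S_{12}$ and $S_{13}$ can be non-zero. For our weights the others are therefore $O(v)$. In each remaining term, one of any two consecutive factors is of this kind. Applying the identity to $\psi$ gives, uniformly on the circle,
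\begin{equation}\label{eq:inv}
\eta(y)\eta(y^*)=(1-b^2)^N\bigl(1+O(v^{N/2})\bigr).
\end{equation}

\emph{Step 4: an exact solution.} Let $\beta=2\sqrt{(1+s)(3-s)}/(3+s)$, and consider
\begin{equation}\label{eq:quad}
\kappa^2-\beta y(1-v^2y)\kappa-(1-y)(1-v^2y)=0.
\end{equation}
The discriminant is $(1-v^2y)\bigl(\beta^2y^2(1-v^2y)+4(1-y)\bigr)$. Substituting $v^2=(1-s^2)/(9-s^2)$ shows that the second factor and its derivative vanish at $y_0=(3+s)/(1+s)$. As $v\to0$ we have $\beta\to1$ and $y_0\to2$, and the discriminant is $(y_0-y)^2$ times a polynomial tending to $1$. So it has an analytic square root on $|1-y|\le3$ tending to $2-y$. Thus (\ref{eq:quad}) has a solution $\kappa(y)$ which is analytic on this disc and tends to $1$ uniformly. At $y=1$ it satisfies
\[
\kappa(1)^2=\beta^2(1-v^2)^2=\Psi(s).
\]

For $|1-y|=3$ put $g=\kappa(y)/w$ and $g^*=\kappa(y^*)/w^*$. By (\ref{eq:quad}) and (\ref{eq:star}),
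\[
g-1/g=\beta ya^*,\qquad g^*-1/g^*=\beta y^*a=-\beta ya^*.
\]
Hence $g^*=1/g$ or $g^*=-g$. The latter is impossible, because $|g|^2\to1/3$ and $|g^*|^2\to3$. Therefore $\kappa(y)\kappa(y^*)=ww^*=1-b^2$.

\emph{Step 5: comparison.} The function $f=N^{-1}\log\eta-\log\kappa$ is analytic on the disc. By (\ref{eq:inv}) and Step 4, $|f(y)+f(y^*)|\le\epsilon$ on its boundary, where $\epsilon=O(v^{N/2})$. Let $\mu$ be the maximum of $|f-f(1)|$ on the disc. The Schwarz lemma gives $|f(y^*)-f(1)|\le\mu/6$. So $|f(y)+f(1)|\le\epsilon+\mu/6$ on the boundary, and hence on the disc. It follows that $2|f(1)|\le\epsilon+\mu/6$ and $\mu\le2\epsilon+\mu/3$, whence $|f(1)|\le\epsilon$.

Both leading eigenvalues of $T_1$ thus have modulus $\kappa(1)^N+O(v^{N/2})$. Together with (\ref{eq:trace}) this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}

We construct a graph with positive rational node weights, in which a node of weight $w$ has fugacity $w\lambda$, and prove the theorem for it with $C=1$. To remove the weights, let $C$ be any common denominator and replace a node of weight $w$ by a clique of $Cw$ copies with the same outside neighbors. The resulting graph at fugacity $\lambda$ is equivalent to the weighted graph at $C\lambda$.

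\subsubsection*{Labels}
A \emph{port label} is a triple $(x,b,h)\in[K]\times\{0,1\}\times\Z_{4K}$. Let
\[
\vartheta(b,b')=\frac{2K(b+b')-bb'}{4K^2}.
\]
Two port labels are \emph{compatible} if $x=x'$ and the residue of $h+h'$ in $\{0,\ldots,4K-1\}$ is less than $4K^2\vartheta(b,b')$. This threshold equals $0$, $2K$ or $4K-1$. When $h$ is uniform and everything else is fixed, the probability of compatibility is therefore
\begin{equation}\label{eq:compat}
K\,\one(x=x')\,\vartheta(b,b').
\end{equation}
Let $\gamma_0=1-2K$ and $\gamma_1=2K$. Then
\begin{equation}\label{eq:gamma}
\gamma_0+\gamma_1=1,\qquad\gamma_0\vartheta(0,b')+\gamma_1\vartheta(1,b')=1\quad(b'=0,1).
\end{equation}
Give the port label $(x,b,h)$ the signed mass $\gamma_b/(4K^2)$. By (\ref{eq:compat}) and (\ref{eq:gamma}), the total mass is one, and the labels compatible with any given label also have total mass one. This signed measure thus behaves like a label compatible with everything.

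A \emph{label} $\ell=(x,b,h)$ is a $D$-tuple of port labels, and we write $\gamma(b)=\prod_{i\le D}\gamma_{b_i}$.

\subsubsection*{The gadgets}
Let $F\in\mathcal F$ have degree $k$. For an integer $Q$,
\[
F(x;\lambda)=\sum_{j=0}^k\frac{F^{(j)}(x;-1/Q)}{j!\,Q^j}\,(1+Q\lambda)^j .
\]
By admissibility all these coefficients are positive when $Q$ is large. Fix such a $Q$ for all of $\mathcal F$, and put
\[
r(\ell)=(4K^2)^{-D}\Bigl(2^{-D}M\lambda\,F(x;\lambda)+\gamma(b)\bigl(F(x;\lambda)-(1+Q\lambda)^k\bigr)\Bigr).
\]
Since $F(x;0)=1$, the quotient $r(\ell)/\lambda$ is a polynomial of degree $k$. In its expansion in powers of $1+Q\lambda$, the first term contributes a positive multiple of $M$ to every coefficient, and the second term does not depend on $M$. So we can fix an integer $M$ such that, for all $F$ and $\ell$,
\[
r(\ell)=\lambda\sum_{j=0}^kw_{\ell,j}(1+Q\lambda)^j\qquad\text{with positive rational }w_{\ell,j}.
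\]

The gadget of $F$ consists of $k$ pairwise non-adjacent nodes of weight $Q$, and of a clique of nodes $(\ell,j)$ of weights $w_{\ell,j}$. The node $(\ell,j)$ is adjacent to all but the first $j$ nodes of weight $Q$. For each wire, join two clique nodes at its two ends whenever their port labels on this wire are incompatible. The gadgets are connected, and every wire produces some edges.

An independent set contains at most one clique node of each gadget. We say that the gadget has label $\ell$ if it contains a node $(\ell,j)$, and that it is \emph{blank} if it contains no clique node. Summing within the gadget, the label $\ell$ has weight $r(\ell)$ and the blank state has weight $(1+Q\lambda)^k$. A blank gadget imposes no constraint on its neighbors.

\subsubsection*{Factorization}
By the property of the signed measure, we may replace the blank state at a site by the combination of all labels with coefficients $(4K^2)^{-D}\gamma(b)$. This does not change the partition function, whatever the states of the other sites. Do it at each site in turn. No blank states remain, and the label $\ell$ now has the weight
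\begin{align*}
\hat r(\ell)&=r(\ell)+(4K^2)^{-D}\gamma(b)(1+Q\lambda)^k\\
&=(4K^2)^{-D}F(x;\lambda)\bigl(2^{-D}M\lambda+\gamma(b)\bigr).
\end{align*}
Sum over all the variables $h$ using (\ref{eq:compat}). The remaining sum splits into the product of
\begin{equation}\label{eq:first}
\sum_{x}\prod_uK^{-D}F_u(x_u;\lambda)\prod_{\text{wires}}K\one(x=x')=H(\lambda)
\end{equation}
and
\begin{equation}\label{eq:second}
\sum_{b}\prod_u\bigl(2^{-D}M\lambda+\gamma(b_u)\bigr)\prod_{\text{wires}}\vartheta(b,b').
\end{equation}
Here $x,x'$ and $b,b'$ are the variables at the two ports of a wire.

Expand (\ref{eq:second}) according to the set $U$ of sites at which the term $2^{-D}M\lambda$ is chosen. The bits are then uniform at the ports of $U$, and have the signed law $\gamma$ at all other ports. By (\ref{eq:gamma}), every open port contributes $1$, and so does every wire with an end outside $U$. A wire inside $U$ contributes the average of $\vartheta$, which is
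\[
\theta=\frac{8K-1}{16K^2}\in(0,1).
\]
So (\ref{eq:second}) equals $J_L(M\lambda)$. With Lemma~\ref{lem:gas} this proves (a).

For (b), let $\tilde f$ be $f(x)\hat r(\ell)/r(\ell)$ when the gadget has label $\ell$, and zero when it is blank. Since $r(\ell)>0$ for $\lambda>0$, this is a well defined linear combination of the indicators of the clique nodes. Inserting $\tilde f_u$ at a site removes its blank state and gives the label $\ell$ the weight $f_u(x)\hat r(\ell)$. Replace the blank states at the other sites as before. The sum splits again, with $F_u$ replaced by $f_uF_u$ in (\ref{eq:first}) and with (\ref{eq:second}) unchanged. Dividing by the partition function gives (b).

For (c), let $\nu(x)$ be the node $(\ell,0)$, where $\ell$ has the port labels $(x_i,1,0)$. Two such port labels are compatible exactly when their colors agree. The replacement of blank states remains valid next to a frozen gadget. By (\ref{eq:compat}), a wire to a frozen gadget contributes $K\one(x=x')$ to (\ref{eq:first}) and $\vartheta(b,1)$ to (\ref{eq:second}). The first factor is the required conditioning. The modified sum (\ref{eq:second}) is non-zero, being a factor of a positive partition function, and it cancels in the ratio. \qed

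\section{Proof of Theorem~\ref{thm:series}}

All networks in this section are on $L_2$ modulo $2N\Z^2$, which has $4N^2$ sites, and are invariant under $2\Z^2$. Call a signature \emph{regular} if its entries are rational functions of $\lambda$ over $\mathbb Q$ which are finite and positive on $[0,\infty]$ and equal to $1$ at zero. We build two networks out of regular signatures, and make them admissible at the end.

Set
\[
t=\frac{\lambda}{1+\lambda},\qquad\tau=1-\tfrac32t^3,\qquad v=\frac{1-\tau^2}3=t^3-\tfrac34t^6,
\]
\[
\omega=\sqrt{\frac{1+3v}{1-v^2}},\qquad s=\tau\omega .
\]
As $\lambda$ runs from $0$ to $\infty$, the parameter $\tau$ decreases from $1$ to $-1/2$, while $v$ rises to $1/3$ and falls back to $1/4$. We have $s^2=(1-9v^2)/(1-v^2)$ throughout. So $s$ is the square root of Lemma~\ref{lem:eight} for small $\lambda$, but it changes sign when $v=1/3$.

\subsubsection*{The two-dimensional network}
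Use the colors $\pm1$, and let $x_1,\ldots,x_4$ be the colors at the four nearest-neighbor ports in cyclic order. The other ports are ignored. Let $\zeta=9t/10$. At the sites with even coordinate sum, called spins, put the signature
\[
\frac12\sum_{\sigma=\pm1}\prod_{i=1}^4\bigl(1+\sqrt\zeta\,\sigma x_i\bigr).
\]
At the other sites, called faces, put
\[
1+\frac v\zeta(x_1x_3+x_2x_4)+\frac v{\zeta^2}x_1x_2x_3x_4 .
\]
Both are polynomials in $t$ with rational coefficients, equal to $1$ at $t=0$. The first is positive because $\zeta<1$. The values of the second are
\[
1+2v/\zeta+v/\zeta^2,\qquad 1-v+v(1/\zeta-1)^2,\qquad 1-v/\zeta^2.
\]
They are positive because $v\le\min(1/3,t^3)\le0.7t^2$. So both signatures are regular.

Averaging over the wires shows that the partition function $W$ of this network is (\ref{eq:W}), taken on a square lattice turned by $45$ degrees, on a torus with $2N^2$ faces. We claim that
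\begin{equation}\label{eq:Wrot}
W=\Psi(s)^{N^2}+O(v^N)\qquad\text{as }\lambda\to0.
\end{equation}
This follows by the connectedness argument of \cite{PR} and \cite{Gam}. Give each face its own variable $v$. The expectation factorizes over sets of faces with no common spin. So each monomial of $\log W$ is supported on a connected set of faces, and its coefficient depends only on those faces and their spins. Connected sets of fewer than $N$ faces do not wrap around our torus. Hence the coefficients of order less than $N$ of $\log W$, per face, equal those of any sufficiently large square torus. Lemma~\ref{lem:eight} now gives (\ref{eq:Wrot}).

\subsubsection*{The one-dimensional networks}
Let
\[
\alpha_0=\frac{1+\omega}2,\qquad\alpha_1=\frac{1+s}2\,\alpha_0,\qquad\alpha_2=\frac{3+s}4\,\alpha_0,\qquad\alpha_3=\frac{3-s}2\,\alpha_0,
\]
so that for all $\lambda\ge0$,
\begin{equation}\label{eq:alpha}
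\Psi(s)\,\alpha_2^4\alpha_3=\alpha_0^4\alpha_1 .
\end{equation}
The identity $(m\pm\tau\omega)(1+\omega)=(m\pm\tau\omega^2)+(m\pm\tau)\omega$ expresses each $\alpha_i$ as $A_i+B_i\omega$. Here $A_i,B_i$ are rational functions of $\lambda$ equal to $1/2$ at zero. They are positive on $[0,\infty]$. Indeed, $\omega^2\le\frac98(2-\tau^2)$, so that $|\tau|\omega^2<3$ always, and $|\tau|\omega^2\le63/64$ when $-1/2\le\tau\le0$.

The matrix
\[
P_i=\begin{pmatrix}A_i&B_i\omega^2\\B_i&A_i\end{pmatrix}
\]
has the eigenvalues $\alpha_i$ and $\bar\alpha_i=A_i-B_i\omega$. We have $|\bar\alpha_i|<\alpha_i$ for $\lambda\ge0$, and $\bar\alpha_i=O(\lambda)$ at zero. Put the regular signature $2P_i(x_{-e_1},x_{e_1})$ at every site. This network consists of $2N$ independent rows, and its partition function is
\[
Y_i=\bigl(\alpha_i^{2N}+\bar\alpha_i^{2N}\bigr)^{2N}.
\]

\subsubsection*{The two graphs}
Networks on the same graph can be stacked, by taking the product of their color sets and the product of their signatures. This multiplies their partition functions. We thus obtain two networks with regular signatures and partition functions
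\[
H=W^4Y_2^4Y_3,\qquad H'=Y_0^4Y_1 .
\]
Adding four layers with constant signature $1$ to the second network gives both the same $K=2^9$.

P\'olya's theorem~\cite[Theorem 56]{HLP} implies that a polynomial positive on $[0,\infty)$ has all coefficients positive after multiplication by a large power of $1+\lambda$. Let $P$ be the least common denominator of all signature entries, normalized by $P(0)=1$, times such a power. It is positive on $[0,\infty)$. Multiplication by $P$ makes every signature admissible. The degrees agree because the entries are finite and non-zero at infinity.

Apply Theorem~\ref{thm:sim} to the signatures of both networks together, and group four gadgets into a cell. We obtain connected periodic graphs $\Gamma,\Gamma'$ with
\[
Z(\Gamma(N),\lambda/C)=P^{4N^2}H\,J_L(M\lambda),\qquad
Z(\Gamma'(N),\lambda/C)=P^{4N^2}H'\,J_L(M\lambda),
\]
where $P$, $H$ and $H'$ are evaluated at $\lambda$.

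By (\ref{eq:Wrot}) and (\ref{eq:alpha}), together with $v=O(\lambda^3)$ and $\bar\alpha_i=O(\lambda)$, we have $H-H'=O(\lambda^{2N})$. This proves (a).

For $\lambda\ge0$ the expansion of $W$ over sets of diagonals has non-negative terms, so $W\ge1$. Also $\alpha_i^{4N^2}\le Y_i\le2^{2N}\alpha_i^{4N^2}$. By (\ref{eq:alpha}),
\[
H/H'\ge2^{-10N}\,\Psi(s)^{-4N^2}.
\]
As $\lambda\to\infty$ we have $s\to-\sqrt{7/15}$, where $0<\Psi<0.8$. Choose $C$ so large that $\Psi(s)\le0.8$ for all $\lambda\ge C$. This proves (b).

Finally, every compact subinterval of $[0,\infty)$ has a complex neighborhood on which $\omega$ is analytic, $P\ne0$, and $|\bar\alpha_i|<|\alpha_i|$ for all $i$. There $P^{4N^2}H'\ne0$ for all $N$. The roots of $J_L$ are negative by Lemma~\ref{lem:gas}. They are bounded away from zero by Section~\ref{sec:interp}, since the graphs $\Gamma'(N)$ have bounded degree. This proves (c). \qed

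\end{document}
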